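\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{convention}{Convention}

\newcommand{\Prob}{\mathsf{Pr}}
\newcommand{\Prop}{\mathtt{Prop}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\LProb}{\mathcal{L}_{\mathsf{Pr}}}
\newcommand{\Lbasic}{\mathcal{L}_{0}}
\newcommand{\Ladd}{\mathcal{L}_{\mathsf{add}}}
\newcommand{\Lcrisp}{\mathcal{L}_{\triangle}}
\newcommand{\ent}{\models_{\mathsf{Pr}}}
\newcommand{\entfb}{\models^{\mathsf{fb}}_{\mathsf{Pr}}}
\newcommand{\pspace}{\mathsf{PSPACE}}
\newcommand{\nexp}{\mathsf{NEXP}}
\newcommand{\conexp}{\mathsf{coNEXP}}
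\newcommand{\expspace}{\mathsf{EXPSPACE}}
\newcommand{\keep}{\mathsf{keep}}
\newcommand{\push}{\mathsf{push}}
\newcommand{\ctl}{\mathsf{ctl}}
\newcommand{\code}[1]{\langle #1\rangle}

\title{Local Consequence in {\L}ukasiewicz Modal Probabilistic Logic\\
Is $\conexp$-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kozhemiachenko and Sedl\'ar state that local consequence in {\L}ukasiewicz modal
probabilistic logic is $\pspace$-complete over finitely branching frames. We do not
reprove this statement. We show, by a short reduction, that the problem is
$\conexp$-hard, so the statement is false unless $\pspace=\nexp$. We also give an input
on which the published algorithm answers incorrectly. Three results replace the
statement. Over finitely branching frames, the problem is in $\expspace$. Without the
product connectives, it is $\conexp$-complete. When every modality is applied to a
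two-valued formula of the form $\triangle\phi$, it is $\pspace$-complete.
\end{abstract}

\section{Introduction}\label{sec:introduction}

In the many-valued approach to probabilistic logic~\cite{HGE}, the probability of an
event is the truth degree of an atomic formula, and fuzzy connectives perform arithmetic
on these degrees. Modal operators let such a language compare probabilities across states
and express lower and upper probabilities. Kozhemiachenko and Sedl\'ar~\cite{KS25} study
a logic of this kind with both {\L}ukasiewicz and product connectives. Their main theorem
\cite[Theorem~4]{KS25} says that local consequence from finitely many premises is
$\pspace$-complete over finitely branching frames. They state the same for the
product-free fragment over all frames~\cite[Theorem~5]{KS25}, and later for an extension
of the logic over finitely branching frames~\cite{KS26}.

Polynomial space suffices for classical $\mathbf{K}$~\cite{Ladner} and for its
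finite-valued {\L}ukasiewicz versions~\cite{BCE}. For the closely related infinite-valued
{\L}ukasiewicz description logic, however, the best known upper bound on satisfiability
is $\nexp$, nondeterministic exponential time~\cite{KPS,GSW}. A simple proof of the
$\pspace$ bound would therefore be of interest.

We show that any proof of that bound would also prove $\pspace=\nexp$. The reason is that
a truth degree can store half of the tape of a Turing machine, and $n$ nested modalities
can compose $2^n$ steps. Accordingly, this paper corrects the theorem instead of
simplifying its proof. We obtain the following results on local consequence from finitely
many premises.
\begin{enumerate}
\item It is $\conexp$-hard, over finitely branching frames and over all frames, already
with $\neg$, $\to$ and one modality (Theorem~\ref{thm:hard}). This strengthens the
hardness half of~\cite[Theorem~4]{KS25} and contradicts the membership half unless
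$\pspace=\nexp$.
\item For the full language over finitely branching frames, it is in $\expspace$. For the
product-free fragment, over either class of frames, it is $\conexp$-complete
(Theorem~\ref{thm:upper}).
\item If all connectives are allowed but each box occurs in the form
$\Box_a\triangle\phi$, it is $\pspace$-complete over either class of frames
(Theorem~\ref{thm:crisp}).
\end{enumerate}
The exact complexity for the full language is left open. The proofs use no tableaux and
take only definitions from~\cite{KS25} as given.

Sections~\ref{sec:frames} and~\ref{sec:logic} present the semantics and reduce it to
finite trees. Section~\ref{sec:express} constructs the two formulas behind the lower
bound. Section~\ref{sec:results} proves the three theorems and locates the error in the
published algorithm. Section~\ref{sec:conclusion} states what remains open.

\section{Probabilistic frames}\label{sec:frames}

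Fix a non-empty, at most countable set $\mathsf{A}$ of modal indices and a countably
infinite set $\Prop$ of variables. \emph{Boolean terms} $\alpha$ are built from $\Prop$
with ${\sim}$ and $\wedge$.

\begin{definition}[Frames and models~\cite{KS25}]
A \emph{probabilistic frame} $\langle W,R,S,\mu\rangle$ consists of a non-empty set $W$,
a relation $R_a\subseteq W\times W$ for each $a\in\mathsf{A}$, a Boolean subalgebra $S$
of $2^W$, and a finitely additive probability measure $\mu_w$ on $S$ for each $w\in W$.
It is \emph{finitely branching} if all the sets $R_a(w)=\{u\mid wR_au\}$ are finite. A
\emph{model} adds a map $E:\Prop\to S$, extended homomorphically to Boolean terms.
\end{definition}

Only the probabilities of terms in finitely many variables will matter, and it is
convenient to record them directly.

\begin{definition}[Structures]
Let $V\subseteq\Prop$ be finite and non-empty. A \emph{structure over $V$} is a triple
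$\langle W,R,m\rangle$ with $W$ and $R$ as above and with a probability distribution
$m_w$ on the finite set $2^V$ for each $w\in W$. We regard each $Y\subseteq V$ as a
classical valuation and put $m_w(\alpha)=\sum_{Y\models\alpha}m_w(Y)$ for terms $\alpha$
over~$V$.
\end{definition}

\begin{example}\label{ex:product}
Given any numbers $c_p\in[0,1]$ for $p\in V$, the product distribution
$m(Y)=\prod_{p\in Y}c_p\prod_{p\in V\setminus Y}(1-c_p)$ satisfies $m(p)=c_p$ for all
$p\in V$. Thus the probabilities of the variables can be prescribed freely at each world
of a structure.
\end{example}

\section{Modal many-valued probabilistic logic}\label{sec:logic}

\begin{definition}[Language and semantics~\cite{KS25}]\label{def:semantics}
The formulas of $\LProb$ are
\[
\phi::=\Prob(\alpha)\mid\tfrac12\mid\neg\phi\mid(\phi\to\phi)\mid(\phi\bullet\phi)
\mid(\phi\to_\Pi\phi)\mid\Box_a\phi .
\]
Each formula has a value $\I(\phi,w)\in[0,1]$ at each world $w$. The value of the
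\emph{atom} $\Prob(\alpha)$ is $\mu_w(E(\alpha))$ in a model and $m_w(\alpha)$ in a
structure. A constant denotes itself, and the connectives act on values by
\[
\neg x=1-x,\qquad x\to y=\min(1,1-x+y),\qquad x\bullet y=xy,\qquad
x\to_\Pi y=\begin{cases}1&\text{if }x\le y,\\ y/x&\text{if }x>y.\end{cases}
\]
Finally, $\I(\Box_a\phi,w)=\inf\{\I(\phi,u)\mid u\in R_a(w)\}$, where
$\inf\varnothing=1$.

A formula is \emph{true} at $w$ if its value there is $1$. We write $\Gamma\ent\chi$ if,
in every model, $\chi$ is true at each world at which all members of $\Gamma$ are true.
We write $\Gamma\entfb\chi$ if this holds in all finitely branching models. Throughout,
$\Gamma$ is finite.
\end{definition}

We use the following abbreviations, where $p_0$ is a fixed variable:
\begin{align*}
\bot&:=\neg(\Prob(p_0)\to\Prob(p_0)), & \phi\oplus\psi&:=\neg\phi\to\psi, &
\phi\odot\psi&:=\neg(\phi\to\neg\psi),\\
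\phi\vee\psi&:=(\phi\to\psi)\to\psi, & \triangle\phi&:=\neg\phi\to_\Pi\bot, &
\Diamond_a\phi&:=\neg\Box_a\neg\phi,
\end{align*}
and $\phi\leftrightarrow\psi:=(\phi\to\psi)\odot(\psi\to\phi)$. The connective $\oplus$
is addition truncated at $1$, and $\vee$ is the maximum. The formula $\phi\odot\psi$ is
true iff both arguments are true, and $\phi\leftrightarrow\psi$ is true iff they have the
same value. The value of $\triangle\phi$ is $1$ if $\phi$ is true and $0$ otherwise. The
formula $\Box_a\phi$ is true iff $\phi$ is true at all $a$-successors. Under finite
branching, $\Diamond_a\phi$ is true iff $\phi$ is true at some $a$-successor.

\begin{convention}[Notation and fragments]
The length of $\phi$ is $\ell(\phi)$, and its modal depth is $d(\phi)$. Iterated
disjunctions are bracketed to the left, so that expanding them produces at most two
copies of each disjunct. We consider three fragments.
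\begin{itemize}
\item $\Ladd$ has all atoms, $\neg$, $\to$, all $\Box_a$, and constants for the rationals
in $[0,1]$, written as fractions in binary.
\item $\Lbasic\subseteq\Ladd\cap\LProb$ has only the atoms $\Prob(p)$ with $p\in\Prop$,
the connectives $\neg$ and $\to$, and one modality $\Box$.
\item $\Lcrisp$ consists of the $\LProb$-formulas in which every subformula beginning
with a box has the form $\Box_a\triangle\phi$.
\end{itemize}
\end{convention}

\begin{proposition}\label{prop:structures}
For formulas with variables in $V$, neither $\ent$ nor $\entfb$ changes when models are
replaced by structures over $V$.
\end{proposition}
\begin{proof}
Given a model, let $m_w(Y)$ be the $\mu_w$-measure of
$E(\bigwedge_{p\in Y}p\wedge\bigwedge_{p\in V\setminus Y}{\sim}p)$. These events
partition $W$, so $m_w$ is a distribution and $m_w(\alpha)=\mu_w(E(\alpha))$.

Given a structure, add the elements of $2^V$ as new isolated worlds, and let $S$ be the
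full power set. Put $E(p)=\{Y\in2^V\mid p\in Y\}$. At an old world $w$, put
$\mu_w(X)=\sum_{Y\in X\cap2^V}m_w(Y)$. At a new world, take any point mass.

Both constructions preserve finite branching. They also preserve the successors of the
original worlds and the values of atoms there, and hence the values of all formulas.
\end{proof}

From now on we work with structures. Let $\Sigma$ be a finite set of formulas over $V$
that is closed under subformulas. The \emph{profile} of a world $w$ is the vector
$(\I(\phi,w))_{\phi\in\Sigma}$. Let $d$ be the greatest modal depth in $\Sigma$, let $B$
be the set of its members of the form $\Box_a\psi$, and let $T$ be the set of words over
$B$ of length at most $d$. A \emph{$\Sigma$-tree} is a structure on $T$ in which every
$R_a$-edge leads from a word $t$ to a word $t\beta$ such that $\beta\in B$ begins with
$\Box_a$. Any of these edges may be absent. The \emph{root} is the empty word $\lambda$.

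The next statement is a form of the familiar reduction to finite witnessed models
(cf.~\cite{Hajek,Vidal}).

\begin{proposition}\label{prop:tree}
Let $w$ be a world of a structure. If the structure is finitely branching, or if
$\Sigma\subseteq\Ladd$, then the root of some $\Sigma$-tree has the same profile as $w$.
In particular, $\ent$ and $\entfb$ coincide on $\Ladd$.
\end{proposition}
\begin{proof}
Take $\varepsilon=0$ in the first case and any $\varepsilon>0$ in the second. We define a
map $f:T\to W$ and a $\Sigma$-tree, beginning with $f(\lambda)=w$. Let $|t|<d$ and
$\beta=\Box_a\psi\in B$. If $R_a(f(t))=\varnothing$, put $f(t\beta)=f(t)$ and omit the
edge from $t$ to $t\beta$. Otherwise include that edge, and choose
$f(t\beta)\in R_a(f(t))$ with
\[
\I(\psi,f(t\beta))\le\I(\beta,f(t))+\varepsilon .
\]
Give each $t$ the distribution of $f(t)$. We show by induction on $\phi\in\Sigma$ that
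\[
|\I(\phi,t)-\I(\phi,f(t))|\le\ell(\phi)\,\varepsilon
\qquad\text{whenever }|t|+d(\phi)\le d .
\]
Atoms and constants have equal values on the two sides. The step for connectives is
trivial if $\varepsilon=0$. In $\Ladd$ it holds because $\neg$ and $\to$ are
$1$-Lipschitz in each argument. Let $\phi=\Box_a\psi$. If $R_a(f(t))=\varnothing$, both
values are $1$. Otherwise $f$ maps $R_a(t)$ into $R_a(f(t))$ and $t\phi\in R_a(t)$, so
\[
\I(\phi,f(t))\le\min_{u\in R_a(t)}\I(\psi,f(u))\le\I(\phi,f(t))+\varepsilon .
\]
By the induction hypothesis, the middle term is within $\ell(\psi)\varepsilon$ of
$\I(\phi,t)$. This completes the induction and settles the first case.

In the second case, we have shown that the profile of $w$ is a limit of root profiles of
$\Sigma$-trees. There are finitely many choices of edges. For each choice, the root
profile is a continuous function of $(m_t)_{t\in T}$, which ranges over a compact set.
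The set of root profiles is therefore closed, so it contains the profile of $w$.
\end{proof}

\section{Expressivity}\label{sec:express}

We now show that $\Lbasic$ can iterate a relation exponentially many times and can
operate a stack. In $\Lbasic$-formulas we write $p$ for $\Prob(p)$. By
Example~\ref{ex:product}, we may specify a structure by giving these atoms arbitrary
values. For a tuple $x$ of variables, $x[w]$ denotes the tuple of their values at $w$.
Juxtaposition of tuples is concatenation. Put
\[
(x\equiv y):=\bigodot_i(x_i\leftrightarrow y_i),\qquad
\keep(x):=\bigodot_i\bigl((x_i\to\Box x_i)\odot(\neg x_i\to\Box\neg x_i)\bigr).
\]
The first formula is true at $w$ iff $x[w]=y[w]$. The two implications in the second say
that $x_i$ neither decreases nor increases on passing to a successor. Thus $\keep(x)$ is
true at $w$ iff $x[u]=x[w]$ for every successor $u$ of $w$.

Let $\theta(x,y)$ be a box-free $\Lbasic$-formula in two disjoint $h$-tuples of
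variables. For $\xi,\eta\in[0,1]^h$, write $\xi\rightsquigarrow\eta$ if $\theta$ is true
when $x$ and $y$ have the values $\xi$ and $\eta$. Take pairwise disjoint $h$-tuples of
variables $x^k,y^k,z^k$ for $k\ge0$, and define
\begin{align*}
\rho_0&:=\theta(x^0,y^0),\\
\rho_{k+1}&:=\keep(x^{k+1}y^{k+1}z^{k+1})\odot\Box\rho_k
\odot\Diamond(x^ky^k\equiv x^{k+1}z^{k+1})
\odot\Diamond(x^ky^k\equiv z^{k+1}y^{k+1}).
\end{align*}
Since $\rho_k$ occurs only once in $\rho_{k+1}$, we have
$\ell(\rho_k)=O(\ell(\theta)+kh)$.

\begin{proposition}[Iteration]\label{prop:iteration}
There is a $\rightsquigarrow$-path of exactly $2^k$ steps from $\xi$ to $\eta$ iff
$\rho_k$ is true at some world $w$ of a finitely branching structure with $x^k[w]=\xi$
and $y^k[w]=\eta$.
\end{proposition}
\begin{proof}
We use induction on $k$. The case $k=0$ is the definition of $\rightsquigarrow$.

Suppose that $\rho_{k+1}$ is true at $w$, and let $\xi,\eta,\zeta$ be the values of
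$x^{k+1},y^{k+1},z^{k+1}$ there. At every successor of $w$ these tuples have the same
values, and $\rho_k$ is true. The two diamonds provide successors at which $(x^k,y^k)$
has the values $(\xi,\zeta)$ and $(\zeta,\eta)$, respectively. The induction hypothesis
gives paths of $2^k$ steps from $\xi$ to $\zeta$ and from $\zeta$ to $\eta$.

Conversely, let $\zeta$ be the midpoint of a path of $2^{k+1}$ steps from $\xi$ to
$\eta$. The induction hypothesis gives two structures, with worlds $u$ and $u'$, for the
two halves. Form their disjoint union, and add a world $w$ whose successors are $u$ and
$u'$. Give $x^{k+1},y^{k+1},z^{k+1}$ the values $\xi,\eta,\zeta$ everywhere. Let the
other variables keep their values at the old worlds and have value $0$ at $w$. The three
reassigned tuples do not occur in $\rho_k$, so $\rho_k$ remains true at $u$ and $u'$.
Hence $\rho_{k+1}$ is true at $w$.
\end{proof}

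We encode an infinite sequence of bits $\sigma=s_1s_2\ldots$ by the point
$\code{\sigma}=\sum_{i\ge1}2s_i3^{-i}\in[0,1]$ of the Cantor set. Prefixing a bit $s$
gives $\code{s\sigma}=(2s+\code{\sigma})/3$. For single variables $x$ and $y$, put
\[
\push_0(x,y):=(y\oplus y)\leftrightarrow\neg(x\to y),\qquad
\push_1(x,y):=\push_0(\neg x,\neg y).
\]

\begin{proposition}[Stacks]\label{prop:stack}
Let $s,s'$ be bits, let $\sigma$ be an infinite sequence of bits, and let $c\in[0,1]$.
\begin{enumerate}
\item[(i)] $\push_s(\code{\sigma},c)$ is true iff $c=\code{s\sigma}$.
\item[(ii)] $\push_s(c,\code{s'\sigma})$ is true iff $s=s'$ and $c=\code{\sigma}$.
\end{enumerate}
\end{proposition}
\begin{proof}
For $x,y\in[0,1]$, the formula $\push_0(x,y)$ is true iff $\min(1,2y)=\max(0,x-y)$. This
equation holds if $x=3y$. Conversely, assume that it holds. If $y=0$, then $x=0$. If
$y>0$, the left side is positive and the right side is less than $1$, so neither side is
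truncated and $2y=x-y$. In both cases $x=3y$. It follows that $\push_1(x,y)$ is true iff
$1-x=3(1-y)$. Altogether,
\[
\push_s(x,y)\text{ is true}\quad\text{iff}\quad y=(2s+x)/3 .
\]
This gives (i). In (ii) the condition becomes $2s+c=2s'+\code{\sigma}$. Since
$|c-\code{\sigma}|\le1$, it holds exactly when $s=s'$ and $c=\code{\sigma}$.
\end{proof}

\begin{remark}
Both ideas come from earlier work. The midpoint recursion is Savitch's~\cite{Savitch}.
Writing it with one occurrence of the recursive formula is the device of Stockmeyer and
Meyer~\cite{SM}, and passing the values of variables down a modal tree follows
Ladner~\cite{Ladner}. Cantor-set stacks are standard in simulations of Turing machines by
piecewise affine maps~\cite{KCG,SS}. Words have also been stored in {\L}ukasiewicz truth
degrees to prove undecidability under global assumptions~\cite{CS,Vidal}. The closest
lower-bound argument we know is due to Lutz~\cite{Lutz}, who proves $\nexp$-hardness for
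description logics with concrete domains by chaining data through the leaves of a binary
tree. What we add is that {\L}ukasiewicz modal logic supports such a construction
locally, with no further operators.
\end{remark}

\section{Decidability and complexity}\label{sec:results}

Hardness refers to polynomial-time many-one reductions. We begin with the lower bound.

\begin{theorem}\label{thm:hard}
Given $\gamma\in\Lbasic$, it is $\conexp$-hard to decide whether $\{\gamma\}\entfb\bot$.
The same holds for $\ent$.
\end{theorem}
\begin{proof}
Consider the following problem. The input is a number $n$ in unary and a nondeterministic
Turing machine $M$ with one two-way infinite tape over $\{0,1\}$. The question is whether
$M$, started in state $q_0$ on the all-zero tape, can be in state $q_f$ after exactly
$2^n$ steps. This problem is $\nexp$-hard. Indeed, fix a one-tape nondeterministic
exponential-time machine, and code its symbols by blocks of bits, with the blank coded by
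zeros. Given an input word, let $M$ write that word, simulate the fixed machine, and upon
acceptance move right forever in state $q_f$. A polynomially large $n$ suffices.

Let $Q$ be the set of states of $M$. A configuration is a tuple $(q,s,\sigma,\tau)$. Here
$q$ is the state, $s$ is the scanned bit, and $\sigma$ and $\tau$ are the parts of the
tape to the left and to the right of the head, each read away from the head. An
instruction $(q,s,q',s',D)$, with direction $D\in\{\mathsf{l},\mathsf{r}\}$, acts as
follows, for either bit $s''$:
\begin{align*}
(q,s,s''\sigma,\tau)&\mapsto(q',s'',\sigma,s'\tau)&&\text{if }D=\mathsf{l},\\
(q,s,\sigma,s''\tau)&\mapsto(q',s'',s'\sigma,\tau)&&\text{if }D=\mathsf{r}.
\end{align*}
Thus it pops $s''$ from side $D$ and pushes $s'$ onto the opposite side $\bar D$.

Let $C=Q\times\{0,1\}$, and index tuples by $C\cup\{\mathsf{l},\mathsf{r}\}$. The
\emph{code} of $(q,s,\sigma,\tau)$ is the tuple with $1$ at $(q,s)$, with $0$ elsewhere
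in $C$, with $\code{\sigma}$ at $\mathsf{l}$, and with $\code{\tau}$ at $\mathsf{r}$.
Define
\begin{align*}
\ctl_c(x)&:=x_c\odot\bigodot_{c'\in C\setminus\{c\}}\neg x_{c'}\qquad(c\in C),\\
\theta(x,y)&:=\bigvee\Bigl(\ctl_{(q,s)}(x)\odot\ctl_{(q',s'')}(y)
\odot\push_{s''}(y_D,x_D)\odot\push_{s'}(x_{\bar D},y_{\bar D})\Bigr),
\end{align*}
where the disjunction ranges over all instructions $(q,s,q',s',D)$ of $M$ and both bits
$s''$.

Let $\xi$ be the code of a configuration, and let $\eta$ be any tuple of values. By
Proposition~\ref{prop:stack}, a disjunct is true of $(\xi,\eta)$ exactly when its
instruction applies to the configuration, $s''$ is the first bit on side $D$, and $\eta$
is the code of the resulting configuration. Hence the $\rightsquigarrow$-paths starting
at a code are exactly the coded runs of $M$ starting at that configuration. Now let
\[
\gamma:=\rho_n\odot\ctl_{(q_0,0)}(x^n)\odot\neg x^n_{\mathsf{l}}\odot\neg x^n_{\mathsf{r}}
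\odot\bigl(y^n_{(q_f,0)}\vee y^n_{(q_f,1)}\bigr).
\]
This formula is computable from $M$ and $n$ in polynomial time. Its three middle factors
say that $x^n$ codes the initial configuration. By Proposition~\ref{prop:iteration},
$\gamma$ is true somewhere in a finitely branching structure iff $M$ can be in state
$q_f$ after $2^n$ steps. So $\{\gamma\}\entfb\bot$ iff $(M,n)$ is a negative instance.
The claim for $\ent$ follows by Proposition~\ref{prop:tree}.
\end{proof}

\begin{corollary}\label{cor:collapse}
If $\entfb$ on $\LProb$, or $\ent$ on $\Ladd$, is decidable in polynomial space, then
$\pspace=\mathsf{EXP}=\nexp$.
\end{corollary}
\begin{proof}
Both languages contain $\Lbasic$, so Theorem~\ref{thm:hard} gives
$\conexp\subseteq\pspace$. Since $\pspace$ is closed under complement,
$\nexp\subseteq\pspace\subseteq\mathsf{EXP}\subseteq\nexp$.
\end{proof}

In the full language, premises are not needed for the lower bound, since
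$\{\gamma\}\entfb\bot$ iff $\varnothing\entfb\neg\triangle\gamma$. The bound therefore
also applies to validity over finitely branching frames in the logic of~\cite{KS26},
which has the present one as a fragment.

The next example shows, with no complexity-theoretic assumption, where the argument
of~\cite{KS25} fails.

\begin{example}\label{ex:error}
The algorithm in the proof of~\cite[Theorem~4]{KS25} visits the successors of a world one
at a time. It checks that the inequalities for a successor are solvable, marks the
corresponding modal constraint as safe, and deletes those inequalities. Different
successors, however, share real unknowns. Let $\Gamma$ consist of
\[
\Prob(p)\to\Box\Prob(q\wedge r),\qquad
\neg\Prob(p)\to\Box\Prob({\sim}q\wedge r),\qquad
\neg\Box\Prob(q),\qquad\neg\Box\Prob({\sim}q).
\]
If the last two formulas are true, both consequents have value $0$. The first two then
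require $\Prob(p)$ to be both $0$ and $1$. So $\Gamma\entfb\Prob(p')$ for a fresh
variable $p'$.

The tableau rules of~\cite{KS25} introduce lower bounds $j_1$ and $j_2$ for the two
consequents, with $1-j_2\le\Prob(p)\le j_1$ at the root. They create two successors, each
with the constraints $\Prob(q\wedge r)\ge j_1$ and $\Prob({\sim}q\wedge r)\ge j_2$. The
first also has $\Prob(q)\le0$, and it is solvable with $(j_1,j_2)=(0,1)$. The second also
has $\Prob({\sim}q)\le0$, and it is solvable with $(j_1,j_2)=(1,0)$. Each solution comes
from a probability distribution and is compatible with the constraints at the root. Thus
every check succeeds, and the algorithm wrongly reports that the entailment fails.
\end{example}

We turn to upper bounds. They use two known facts about deciding whether a Boolean
combination of polynomial inequalities with rational coefficients has a real solution.
This problem is in $\pspace$~\cite{Canny}. If all the polynomials are linear, it is in
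$\mathsf{NP}$: one guesses which inequalities hold and applies polynomial-time linear
programming~\cite{Schrijver}.

\begin{theorem}\label{thm:upper}
On $\LProb$, the relation $\entfb$ is $\conexp$-hard and in $\expspace$. On $\Ladd$, the
relations $\ent$ and $\entfb$ coincide and are $\conexp$-complete.
\end{theorem}
\begin{proof}
Hardness is Theorem~\ref{thm:hard}, and the coincidence is part of
Proposition~\ref{prop:tree}. Let $\Sigma$ and $V$ be the sets of subformulas and of
variables of an input $\Gamma\cup\{\chi\}$ of size $N$, adding a variable to $V$ if there
is none. By Proposition~\ref{prop:tree}, the entailment fails iff it fails at the root of
a $\Sigma$-tree. Here $|T|\le(N+1)^N$ and $|2^V|\le2^N$.

We describe such a tree by real unknowns. For each $t\in T$, take unknowns $m_{t,Y}\ge0$
for $Y\subseteq V$ with $\sum_Ym_{t,Y}=1$, an unknown $e_t\in\{0,1\}$ recording whether
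the edge into $t$ is present, and unknowns $v_{t,\phi}$ for $\phi\in\Sigma$. Require the
clauses of Definition~\ref{def:semantics} for constants and connectives, together with
\begin{align*}
v_{t,\Prob(\alpha)}&=\sum_{Y\models\alpha}m_{t,Y},\\
v_{t,\Box_a\psi}&=\min\bigl(\{1\}\cup\{\max(1-e_{t\beta},v_{t\beta,\psi})\mid
t\beta\in T,\ \beta\text{ begins with }\Box_a\}\bigr).
\end{align*}
Finally, require $v_{\lambda,\phi}=1$ for all $\phi\in\Gamma$, and $v_{\lambda,\chi}<1$.
By induction on $\phi$, the equations force $v_{t,\phi}=\I(\phi,t)$ in the tree
described. Hence the system is solvable iff the entailment fails.

Each requirement is a Boolean combination of polynomial inequalities. For instance,
$z=(x\to_\Pi y)$ says that either $x\le y$ and $z=1$, or $x>y$ and $zx=y$. The whole
system can be written down in time $2^{N^{O(1)}}$, so its solvability can be decided in
exponential space. For $\Ladd$ the system is linear, so its solvability can be decided in
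nondeterministic exponential time.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:upper}, the statement of~\cite[Theorem~5]{KS25} is \emph{equivalent}
to $\pspace=\nexp$. An unconditional refutation of~\cite[Theorem~4]{KS25} also faces an
obstacle. The system above can be printed using polynomial work space. If the existential
theory of the reals were decidable in logarithmic space, then $\entfb$ would therefore be
in $\pspace$. To our knowledge, this hypothesis has not been refuted.
\end{remark}

A depth-first search is correct when a world and its successors share only bits. This
recovers $\pspace$-completeness for a fragment that retains all the propositional
connectives and arbitrary modal depth. It contains, for example, the formula
$\Box_a\triangle(\frac12\to\Prob(\alpha))$, which says that agent $a$ believes $\alpha$
to have probability at least one half.

\begin{theorem}\label{thm:crisp}
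On $\Lcrisp$, the relations $\ent$ and $\entfb$ coincide and are $\pspace$-complete.
\end{theorem}
\begin{proof}
Fix either class of structures, and let $\Sigma$ and $V$ be as in the previous proof.
Call a pair $(\Phi,\Psi)$ of subsets of $\Sigma$ \emph{realisable} if, at some world of a
structure in the class, every member of $\Phi$ is true and no member of $\Psi$ is. We
must decide whether $(\Gamma,\{\chi\})$ is realisable.

Let $O$ be the set of box formulas that occur in $\Phi\cup\Psi$ outside the scope of any
box. We claim that $(\Phi,\Psi)$ is realisable iff some $b:O\to\{0,1\}$ satisfies the
following conditions.
\begin{enumerate}
\item[(a)] When the outermost box formulas are given the values $b$, some distribution
$m$ on $2^V$ makes every member of $\Phi$ true and no member of $\Psi$ true.
\item[(b)] Whenever $b(\Box_a\triangle\psi)=0$, the pair
$(\{\phi\mid b(\Box_a\triangle\phi)=1\},\{\psi\})$ is realisable.
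\end{enumerate}
Indeed, $\Box_a\triangle\psi$ has value $0$ if $\psi$ fails to be true at some
$a$-successor, and value $1$ otherwise. So a realising world supplies $b$ and $m$, and
its successors give (b). Conversely, take the disjoint union of one realising structure
for each instance of (b). Add a world with distribution $m$ and, for each
$\Box_a\triangle\psi$ with $b$-value $0$, an $a$-edge to the corresponding realising
world. This preserves finite branching. At the new world the formulas in $O$ have the
values $b$, so that world realises $(\Phi,\Psi)$.

Condition (a) can be tested in polynomial space by the small-support argument
of~\cite{FHM}. Let $\Prob(\alpha_1),\dots,\Prob(\alpha_k)$ be the atoms in $\Sigma$. The
vector $(m(\alpha_i))_{i\le k}$ is a convex combination of the $0$--$1$ vectors given by
the valuations $Y\subseteq V$. By Carath\'eodory's theorem, $k+1$ valuations suffice. We
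try all lists of $k+1$ valuations in turn. For each list, (a) is a system of polynomial
size, with unknowns for the weights and for the values of subformulas, and~\cite{Canny}
applies.

Now try each $b$ in turn, test (a), and test (b) recursively. The pairs in (b) have
smaller modal depth than $(\Phi,\Psi)$, and each level of the recursion stores
polynomially many bits. So the algorithm uses polynomial space. It does not depend on the
class of structures, so the two relations coincide.

For hardness we adapt the translation in~\cite{KS25}. In a classical modal formula over
$\neg,\to,\Box$, replace each $p$ by $\triangle\Prob(p)$ and each $\Box$ by
$\Box\triangle$. The result is in $\Lcrisp$ and has linear length. In any structure it
takes the classical value of the original formula, where $p$ counts as true at $w$ iff
$m_w(p)=1$. Every classical Kripke model arises in this way, by
Example~\ref{ex:product}. This reduces validity in $\mathbf{K}$, which is
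$\pspace$-complete~\cite{Ladner}, to $\ent$ on $\Lcrisp$.
\end{proof}

The restriction in Theorem~\ref{thm:crisp} leaves little room for weakening. In the
definition of $\rho_{k+1}$, replace $\Box\rho_k$ by $\Box\triangle\rho_k$ and each of the
two formulas $\Diamond\phi$ by $\neg\Box\triangle\neg\triangle\phi$. On finitely
branching structures, this does not change where the formulas are true. The only boxes
then left without $\triangle$ are those in $\keep$. Hence $\entfb$ becomes $\conexp$-hard
as soon as $\Lcrisp$ is allowed the further subformulas $\Box\Prob(p)$ and
$\Box\neg\Prob(p)$, which give the lower and upper probabilities of single variables.

\section{Conclusion}\label{sec:conclusion}

Local consequence in {\L}ukasiewicz modal probabilistic logic is $\conexp$-hard, so the
two $\pspace$-completeness theorems of~\cite{KS25} fail unless $\pspace=\nexp$. The
hardness comes from passing exact real values between worlds, and it needs neither
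products nor compound events. The product-free fragment is $\conexp$-complete, and the
fragment whose boxes all have the form $\Box_a\triangle\phi$ is $\pspace$-complete.

Two questions remain. For the full language over finitely branching frames, there is a
gap between $\conexp$ and $\expspace$. For the full language over arbitrary frames, our
lower bound applies but we have no upper bound. The compactness argument of
Proposition~\ref{prop:tree} is unavailable there, because $\to_\Pi$ is discontinuous.

\end{document}
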